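\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\AvRisk}{\overline{\mathcal{R}}}

\title{Equilibria of Profit-Trained Synthetic Prediction Markets:\\ Consistency and a Cube-Root Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synthetic prediction market of Nakshatri et al., agents sit at the $n$ training points, buy only the asset matching their own label, and are selected for their own profit. No agent minimizes a prediction loss. We model this training as a game and bound the test error of all its equilibria. Suppose agents arrive in random order, have unlimited funds, and have bounded positive price feedback. With suitably tuned liquidity and trading horizon, the closing price then converges in mean square to the true conditional probability, for every data distribution on a separable Hilbert space. With finite funds and arbitrary feedback, the same holds for the time-averaged price. In the first setting, for spherical agents in unrestricted dimension and targets that are votes of bounded weight, the best-tuned market has worst-case mean squared error $n^{-1/3}$ up to logarithms. A centrally fitted vote achieves $n^{-1/2}$ up to logarithms. For the same problem we locate, up to a logarithm, the horizon at which equilibria start to overfit. If the two classes lie in disjoint open sets, no horizon is too long for consistent classification.
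\end{abstract}

\section{Introduction}
A prediction market turns the trades of self-interested participants into a price that is read as a probability. A synthetic market replaces the participants by programs and uses the price for supervised learning. Existing analyses usually identify the market with a known learning method. Chen and Vaughan \cite{CV} relate market makers to no-regret algorithms. Barbu and Lay \cite{BL} train the budgets of given classifiers and relate the update to maximum likelihood. Beygelzimer, Langford and Pennock \cite{BLP} show that Kelly bettors perform Bayesian updating, and Hu and Storkey \cite{HS} construct markets that optimize a global objective.

Nakshatri, Menon, Giles, Rajtmajer and Griffin \cite{NMGRG} train the traders themselves. Their agents are attached to training points and trade against Hanson's logarithmic market scoring rule (LMSR) \cite{Hanson}. An agent buys when the input lies in a price-dependent ellipsoid around its point. An evolutionary algorithm keeps the ellipsoids that earn the most on the training data. They prove that \emph{some} choice of parameters fits any consistently labeled finite data set, and they evaluate training experimentally. Gampe and Griffin \cite{GG} prove price convergence in a continuous-time version and leave the fitting of the agents open. Artificial markets have also been used to estimate scientific replicability \cite{Chak}.

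This leaves the basic question about the design: does selection for individual profit produce a market that predicts well on new inputs? We know of no earlier guarantee. The closest result is that of Ben-Porat and Tennenholtz \cite{BT}, who show that equilibria of an empirical game between competing predictors remain approximate equilibria on the population. Their bound concerns payoffs, not an aggregate forecast, and its sample size grows with the number of players. Here there are as many players as data points.

We formalize training as a game and answer the question for all its equilibria. Let $\beta$ be the liquidity factor and $T$ the number of agent arrivals in one run of the market. Call the market \emph{regular} if funds are unlimited and the price feedback weights are at most $4e^{-\beta}$. Our results are these.
\begin{enumerate}
\item If $\beta\to0$, $\beta T\to\infty$ and $T\log n/n\to0$, the closing price of every equilibrium of a regular market is universally consistent. Without regularity, the time-averaged price is. Both statements come with finite-sample bounds and hold for approximate equilibria (Theorem~\ref{thm:upper}).
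\item Consider regular markets of spherical agents in $\ell^2$, and targets that are votes of such agents with weight $8$. The best achievable worst-case error over Nash equilibria is $n^{-1/3}$, up to logarithms (Theorem~\ref{thm:sharp}). Fitting the vote centrally achieves $n^{-1/2}$, up to logarithms.
\item For the same problem, the horizon at which the worst-case error stops tending to zero is $T^*=\max\{n,\sqrt n/\beta\}$, up to a logarithm (Theorem~\ref{thm:sharp}). Beyond $T^*$, for small $\beta$, there is a distribution on which \emph{every} exact equilibrium overfits.
\item If the classes lie in disjoint open sets, the equilibria of a regular market classify consistently for fixed $\beta$ and any $T\to\infty$ (Theorem~\ref{thm:sep}).
\item Exponential selection by profit reaches the approximate equilibria needed above, with an explicit bound on the number of generations (Proposition~\ref{prop:evo}).
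\end{enumerate}

Three ideas in the upper bound come from other work. Summing unilateral deviations is the standard way to bound the price of anarchy \cite{Rough}. That forecasts which no trader can exploit are calibrated underlies defensive forecasting \cite{VTS} and logical induction \cite{LI}. That calibration and small residual correlations imply small loss appears in \cite{Vovk,GHKRW}. What is particular to this market is that an agent buys only its own label. That label has the sign of the residual at the agent's point, so the agents together can test the residual against a positive definite kernel.

Section~\ref{sec:model} defines the market, and Section~\ref{sec:prop} studies its price path for fixed agents. Section~\ref{sec:train} introduces the training game. Section~\ref{sec:gen} proves the three theorems, and Section~\ref{sec:conc} discusses what remains open.

\section{Binary Market Model}\label{sec:model}
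The feature space is a separable Hilbert space. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $Y\in\{0,1\}$. Write $\mu$ for the law of $X$, and put $\eta(x)=\PP(Y=1\mid X=x)$ and $s_i=2Y_i-1$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Market Details}
Fix $\beta\in(0,1]$ and an integer $T\ge2$. The state of the LMSR is the \emph{level} $z$, the number of units of Asset 1 sold minus the number of units of Asset 0 sold. With $\sigma$ the logistic function, define for real $z$
\[
p(z)=\sigma(\beta z),\qquad \kappa(z)=\int_z^{z+1}p(v)\,dv\in[p(z),\,p(z)+\beta/4].
\]
The spot price of Asset 1 is $p(z)$. One unit of Asset 1 costs $\kappa(z)$, and one unit of Asset 0 costs $\kappa(-z)=1-\kappa(z-1)$. Asset $y$ pays $1$ if the label is $y$ and pays $0$ otherwise.

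A run on input $x$ starts at level $0$. Then $T$ agents arrive, chosen independently and uniformly from $\{1,\dots,n\}$. Let $Z_t(x)$ be the level after $t$ arrivals. The costs telescope, so if the label is $y$ the agents' total profit is
\begin{equation}\label{eq:total}
\beta^{-1}\log\bigl(2p((2y-1)Z_T(x))\bigr)\le\beta^{-1}\log2 .
\end{equation}

\subsection{Agent Purchase Policies}
Fix nonnegative quadratic forms $Q_1,\dots,Q_d$ with $\sum_kQ_k(x)=\|x\|^2$. The choice $Q_k(x)=x_k^2$ on $\mathbb R^d$ gives the agents of \cite{NMGRG}. The choice $d=1$ gives spherical agents. An \emph{ellipsoid centered at} $x'$ is a set $\{x:\sum_k\theta_kQ_k(x-x')\le\varrho\}$ with all $\theta_k\ge0$ and $\varrho\ge0$. This includes closed balls, the point $x'$ and the whole space.

A \emph{strategy} is a triple $a=(b,\theta,w)\in\mathbb R\times[0,\infty)^d\times\mathbb R$. On arriving at level $z$, Agent $i$ buys one unit of Asset $Y_i$ if it can afford it and
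\begin{equation}\label{eq:rule}
\sigma\Bigl(b-\sum_k\theta_kQ_k(x-X_i)+w\bigl(p(s_iz)-\tfrac12\bigr)\Bigr)\ge\kappa(s_iz).
\end{equation}
Each agent begins each run with the same fixed bank, which is at least $1$ and may be infinite. A \emph{profile} $\mathbf a$ lists one strategy per agent.

This is the model of \cite{NMGRG} with one agent per data point, a free bias, and opportunity cost $\tau=0$. The arrival order is the one produced by their exponential clocks, but we measure the horizon in arrivals.

Taking $w=0$ gives three kinds of strategies that we use below. An agent can abstain. It can take $\theta=0$ and buy whenever the price of its asset is at most a chosen limit. Finally, on any finite set of inputs, it can buy at every level $|z|\le T$ inside a chosen ellipsoid centered at $X_i$, and never outside. For this, enlarge $\varrho$ slightly and use $(M\varrho,M\theta,0)$ with $M$ large.

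Condition \eqref{eq:rule} is an affine inequality in $d+2$ parameters. By Sauer's lemma, on any $n$ inputs and the levels $|z|<T$, it has at most $e^L$ patterns of truth values, where
\[
L=(d+2)\log(2nT).
\]

The market is \emph{regular} if banks are infinite and strategies are restricted to $w\le4e^{-\beta}$. For comparison, \cite{NMGRG} uses $\beta=1/100$ and initializes $w$ from a standard normal distribution. We have
\[
(\sigma^{-1}\circ\kappa)'\ge4\kappa'\ge4e^{-\beta}p'.
\]
So in a regular market, Agent $i$ buys exactly when $s_iz$ is below a threshold that depends on $x$. Each arrival therefore acts on the level as a nondecreasing, $1$-Lipschitz map of $\mathbb Z$. Any composition $\Phi$ of such maps satisfies
\begin{equation}\label{eq:lip}
\Phi(z)\le\Phi(z')+(z-z')_+,\qquad \Phi(0)+\min\{z,0\}\le\Phi(z)\le\Phi(0)+\max\{z,0\}.
\end{equation}

\section{Properties of the Market}\label{sec:prop}
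In this section the market is regular. The sample, the profile and the input are fixed, so only the arrivals are random. We write $Z_t$ for $Z_t(x)$.

\subsection{The Closing Price}
Profits depend on prices throughout a run, whereas the forecast is the closing price. The next three propositions connect the two.

\begin{proposition}\label{prop:forward}
For every $y\in[0,1]$,
\[
\EE(p(Z_T)-y)^2\le\frac CT\sum_{t<T}\EE(p(Z_t)-y)^2 .
\]
\end{proposition}
\begin{proof}
By symmetry and continuity, assume $y=p(z^*)$ for a real $z^*\ge0$. Put $e(z)=|p(z)-y|$. Let $t'<t<T$, let $\Phi$ be the composition of the last $T-t$ arrival maps, and put $Z=Z_t$ and $Z'=Z_{t'}$. Then $\Phi(Z)=Z_T$, while $\Phi(0)$ and $\Phi(Z')$ have the laws of $Z_{T-t}$ and $Z_{T-t+t'}$. By \eqref{eq:lip},
\[
Z_T-z^*\le(\Phi(Z')-z^*)_++(Z-z^*)_++(z^*-Z')_+ .
\]
On $v\ge0$, the function $p(z^*+v)-y$ is increasing, concave and zero at $0$, hence subadditive. It is also at most $y-p(z^*-v)$. Therefore $p(Z_T)-y\le e(\Phi(Z'))+e(Z)+e(Z')$.

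For the other direction, $Z_T\ge\Phi(0)-v$ with $v=(-Z)_+$. Over an interval of length $v$, the function $p$ increases by at most $p(v/2)-p(-v/2)\le2e(Z)$. Therefore $y-p(Z_T)\le e(\Phi(0))+2e(Z)$.

Square these bounds and average over independent uniform $t\in\{\lceil T/2\rceil,\dots,T-1\}$ and $t'\in\{0,\dots,\lceil T/2\rceil-1\}$. Each of $t$, $t'$, $T-t$ and $T-t+t'$ lies in $\{0,\dots,T-1\}$ and takes any one value with probability at most $3/T$.
\end{proof}

\begin{proposition}\label{prop:reverse}
If $\gamma>0$ and $\EE(p(Z_T)-\frac12)^2\le\gamma^4$, then $\EE|p(Z_t)-\frac12|\le4\gamma$ for all $t\le T$.
\end{proposition}
\begin{proof}
We may assume $\gamma\le1/3$. Define $\ell>0$ by $p(\ell)=\frac12+\gamma$, so that $\PP(|Z_T|>\ell)\le\gamma^2$. Let $M$ be the largest integer such that $\PP(Z_t\ge M)\ge\gamma$ or $\PP(Z_t\le-M)\ge\gamma$ for some $t\le T$. We claim that $M\le3\ell$. This suffices, because then $\PP(|Z_t|>3\ell)\le2\gamma$ for all $t\le T$, and $p(3\ell)-\frac12\le3\gamma$.

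Suppose $M>3\ell$ and, by symmetry, $\PP(Z_t\ge M)\ge\gamma$. Applying \eqref{eq:lip} to the last $t$ arrivals gives
\[
\PP(Z_{T-t}>\ell-M)\,\PP(Z_t\ge M)\le\PP(Z_T>\ell)\le\gamma^2 .
\]
Thus $Z_{T-t}\le\ell-M$ with probability at least $1-\gamma$. Applying \eqref{eq:lip} to the last $T-t$ arrivals gives
\[
\PP(Z_t<M-2\ell)\,\PP(Z_{T-t}\le\ell-M)\le\PP(Z_T<-\ell)\le\gamma^2 .
\]
Thus $Z_t\ge M-2\ell$ with probability at least $1-\gamma$.

If $T\ge2t$, write $Z_{T-t}=\Phi(Z_{T-2t})$, where $\Phi(0)$ has the law of $Z_t$. With probability at least $1-2\gamma\ge\gamma$,
\[
\min\{Z_{T-2t},0\}\le Z_{T-t}-\Phi(0)\le3\ell-2M<-M .
\]
If $T<2t$, write $Z_t=\Phi(Z_{2t-T})$ instead. The same argument gives $Z_{2t-T}\ge2M-3\ell>M$ with probability at least $\gamma$. Both cases contradict the choice of $M$.
\end{proof}

\begin{proposition}\label{prop:lead}
Let $t\ge3$, $T\ge t^2$ and $\Lambda=\sum_{u<t}\PP(Z_u\le0)$. Then $\PP(Z_T\le0)\le2\Lambda^2/(t-2)$. The same holds for $-Z$.
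\end{proposition}
\begin{proof}
Put $h_u=\EE(1-Z_u)_+=\sum_{k\ge0}\PP(Z_u\le-k)$. By \eqref{eq:lip} and the strong Markov property, once the level has reached $-k$, the expected number of times before $t$ at which it is at most $-k$ is at most $\Lambda$. The expected number of nonpositive levels reached before $t$ is also at most $\Lambda$. Hence $\sum_{u<t}h_u\le\Lambda^2$, and some $u\in\{1,\dots,t-2\}$ has $h_u+h_{u+1}\le2\Lambda^2/(t-2)$.

Since $T\ge u^2$, we can cut the arrivals into a group of blocks of length $u$ followed by a group of blocks of length $u+1$. Let $\xi_l$ be the image of $0$ under block $l$. Let $l_0$ be the last block that starts at a nonnegative level. Then \eqref{eq:lip} gives $Z_T\ge\sum_{l\ge l_0}\xi_l$.

So if $Z_T\le0$, the variables $(1-\xi_l)_+$ have average at least $1$ over a final segment of one of the two groups. Within a group they are independent and identically distributed. The maximal inequality for averages bounds the two probabilities by $h_u$ and $h_{u+1}$.
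\end{proof}

\subsection{Approximation by a Small Market}
\begin{proposition}\label{prop:sub}
Draw a list of $k$ agents independently and uniformly. Let $\hat Z_t$ be the level in a run whose arrivals are uniform on this list. There is a coupling with $\EE|Z_t-\hat Z_t|\le3t/\sqrt k$.
\end{proposition}
\begin{proof}
Let $u_y(z)$ be the fraction of all agents who buy Asset $y$ at level $z$, and let $\hat u_y(z)$ be the fraction in the list. Agents use thresholds, so the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\PP(\|u_y-\hat u_y\|_\infty>\epsilon)\le2e^{-2k\epsilon^2}$. Hence $\EE\|u_y-\hat u_y\|_\infty\le3/(2\sqrt k)$.

With $\zeta$ uniform on $[0,1]$, realize one step of $Z$ by the map
\[
z\mapsto z+\one\{\zeta<u_1(z)\}-\one\{\zeta>1-u_0(z)\}.
\]
This map is $1$-Lipschitz, because $u_1$ is nonincreasing, $u_0$ is nondecreasing and $\sup u_0+\sup u_1\le1$. Realize the step of $\hat Z$ with $\hat u_0,\hat u_1$ and the same $\zeta$. Given the list, the expected distance grows by at most $\|u_0-\hat u_0\|_\infty+\|u_1-\hat u_1\|_\infty$ per step.
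\end{proof}

\section{Training Agents within a Market}\label{sec:train}
We no longer assume regularity unless we say so.

\subsection{The Training Game}
Run one market on each input $X_j$ and settle it with label $Y_j$. Let $U_i(\mathbf a)$ be the expected profit of Agent $i$, averaged over these $n$ markets. After identifying strategies with the same pattern on the sample, this is a finite game, so it has a mixed Nash equilibrium.

For a fixed sample and a random profile $\mathbf a$, put
\[
V_i=\sup_a\EE\,U_i(a,\mathbf a_{-i})\ge0,\qquad W=\sum_iV_i .
\]
We call $\mathbf a$ an \emph{exact equilibrium} if $W\le\sum_i\EE\,U_i(\mathbf a)$. Every Nash equilibrium and every coarse correlated equilibrium has this property. We call $\mathbf a$ an \emph{approximate equilibrium} if $W\le\sum_i\EE\,U_i(\mathbf a)+1/\beta$. In either case \eqref{eq:total} gives
\begin{equation}\label{eq:W}
W\le2/\beta .
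\end{equation}

A \emph{training rule} measurably assigns a random profile to each sample. Its closing error and its average error are
\[
\Risk=\EE\bigl(p(Z_T(X))-\eta(X)\bigr)^2,\qquad
\AvRisk=\frac1T\sum_{t<T}\EE\bigl(p(Z_t(X))-\eta(X)\bigr)^2 .
\]
The expectations are over the sample, the profile, the arrivals and the test input $X$. By convexity, $\AvRisk$ also bounds the error of the time-averaged price.

\subsection{Evolutionary Algorithm}
Give each agent one variant for each of its patterns on the sample, with equal initial weights. In each generation, compute the expected payoff of every variant when the other agents are drawn independently according to their weights. Multiply the variant's weight by $\exp(\alpha\cdot\text{payoff})$ and normalize. After $G$ generations, draw a profile from a uniformly chosen generation.

\begin{proposition}\label{prop:evo}
If $G\ge2\beta^2T^2L$ and $\alpha=(n/T)\sqrt{2L/G}$, the output is an approximate equilibrium.
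\end{proposition}
\begin{proof}
Payoffs lie in $[-T/n,T/n]$, and each agent has at most $e^L$ variants. The regret bound for exponential weights \cite[Theorem 2.2]{CBL} gives
\[
V_i-\EE\,U_i(\mathbf a)\le\frac L{\alpha G}+\frac{\alpha(2T/n)^2}8=\frac Tn\sqrt{2L/G}.
\]
The sum over $i$ is at most $1/\beta$.
\end{proof}

\subsection{Profitable Deviations}
Fix the sample and a random profile. Let $P=p(Z_t(X_j))$. Let $\langle\cdot\rangle$ denote the average over uniform $j\le n$, uniform $t<T$, the arrivals and the profile. Let $r_j$ be the average of $Y_j-P$ with $j$ held fixed. Since prices lie in $[0,1]$,
\begin{equation}\label{eq:sign}
r_j=s_j|r_j|,\qquad|r_j|\le1 .
\end{equation}
Put $\iota=\beta+\beta T/n$ for a regular market, and $\iota=\beta+2T/n$ otherwise.

\begin{proposition}\label{prop:dev}
For every $i$ and every ellipsoid $E$ centered at $X_i$,
\begin{align}
s_i\sum_{j:X_j\in E}r_j&\le n^2V_i/T+\iota\,\#\{j:X_j\in E\},\label{eq:dev1}\\
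\langle(Y_j-P)(Y_i-P)\rangle&\le nV_i/T+\iota .\label{eq:dev2}
\end{align}
\end{proposition}
\begin{proof}
Agent $i$ makes each arrival with probability $1/n$, independently of the past. So its payoff is $T/n$ times its average gain per arrival. A purchase at level $z$ in market $j$ gains at least $s_i(Y_j-p(z))-\beta/4$.

For \eqref{eq:dev1}, let the agent buy at all levels inside $E$ and never outside. For \eqref{eq:dev2}, let it draw $\zeta$ uniformly from $[0,1]$ and buy on every input when $p(s_iz)\le\zeta$. At a given level, this happens with probability $s_i(Y_i-p(z))$. If the levels were unaffected by the deviation, both inequalities would follow with $\beta/4$ in place of $\iota$.

To account for the effect on the levels, use the same arrivals with and without the deviation. Let $N_t$ count the arrivals of Agent $i$ among the first $t$, so that $\EE N_t\le T/n$. If $N_t=0$, the two levels agree and the agent has its full bank. Otherwise the estimate of the gain is wrong by at most $2$. This proves the general case.

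In a regular market the other agents' maps are $1$-Lipschitz, so the two levels differ by at most $N_t$. The prices then differ by at most $\beta N_t/4$. In the second deviation, the purchase decision changes only if $\zeta$ is within $\beta N_t/4$ of the original price of Asset $Y_i$. The original run is independent of $\zeta$, so this has probability at most $\beta\EE N_t/2$. The total error is at most $\beta/4+3\beta T/(4n)\le\iota$.
\end{proof}

\section{Generalization Results}\label{sec:gen}

\subsection{Consistency of Equilibria}
We compare the market with weighted votes of the same kind of agents. A \emph{vote of weight} $B\ge0$ is a function
\[
f(x)=\EE Y+B\,\EE\bigl[(2Y-1)\one\{x\in E\}\bigr],
\]
where $E$ is a random set, jointly distributed with $(X,Y)$, that is either empty or an ellipsoid centered at $X$. Put
\[
\Delta=\min\Bigl\{\frac{TL}n,\Bigl(\frac{\beta^2T^2L}n\Bigr)^{1/3}\Bigr\}\ \text{ for a regular market},\qquad\Delta=\frac{TL}n\ \text{ otherwise}.
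\]

\begin{proposition}\label{prop:gen}
If $\beta T\ge1$, every training rule satisfies
\[
\AvRisk\le2\Bigl(\EE\langle(P-Y_j)^2\rangle-\EE(\eta(X)-Y)^2\Bigr)+C\Delta .
\]
\end{proposition}
\begin{proof}
We may assume $\Delta\le1$. For $g$ with values in $[0,1]$, put
\[
D(g)=\|g-\eta\|_\mu^2-\frac2n\sum_j\bigl[(g(X_j)-Y_j)^2-(\eta(X_j)-Y_j)^2\bigr].
\]
We must show that $D(p(Z_t(\cdot)))$ has expectation at most $C\Delta$. We use the following standard consequence of \cite[Theorem 11.4]{GKKW}. If a fixed class of $[0,1]$-valued functions has at most $J$ distinct restrictions to any $n$ points, then $\EE\sup_gD(g)\le C\log(2J)/n$.

Suppose instead that the class depends on $k$ sample points with fixed indices, and has at most $e^{kL}$ restrictions. Condition on those points and apply the bound to the others. The omitted points contribute $O(k/n)$, so
\begin{equation}\label{eq:fast}
\EE\sup_gD(g)\le CkL/n .
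\end{equation}

Now fix an arrival sequence that involves at most $k$ agents. The value of $Z_t(x)$ is determined by their labels and the truth values of \eqref{eq:rule} at $x$. So \eqref{eq:fast} applies to the functions $p(Z_t(\cdot))$ obtained from all profiles. Arrivals are independent of the sample and the profile. Taking $k=T$ and averaging over the arrivals gives the bound $CTL/n$.

In a regular market, first replace the run by the run on a list of $k$ agents. Squared losses are $\beta/2$-Lipschitz in the level. By Proposition~\ref{prop:sub}, the expectation of $D$ therefore changes by at most $C\beta T/\sqrt k$, whatever the profile. Then \eqref{eq:fast} gives the bound $C(\beta T/\sqrt k+kL/n)$. Take $k=\lceil(\beta Tn/L)^{2/3}\rceil$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider any training rule that returns approximate equilibria.
\begin{enumerate}
\item[(a)] For every distribution of $(X,Y)$ and every vote $f$ of weight $B$,
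\[
\AvRisk\le C\|f-\eta\|_\mu^2+C(1+B)^2\Bigl(\beta+\frac1{\beta T}+\Delta\Bigr).
\]
\item[(b)] If $n\to\infty$ with $\beta\to0$, $\beta T\to\infty$ and $\Delta\to0$, then $\AvRisk\to0$ for every distribution of $(X,Y)$.
\end{enumerate}
In a regular market, both statements also hold for the closing error $\Risk$.
\end{theorem}
\begin{proof}
We may assume $\beta T\ge1$ and $\Delta\le1$. Then $\iota\le\beta+2\Delta$ and $1/n\le\Delta$. Put $\lambda=2/(\beta T)+\iota$ and $\bar Y=\frac1n\sum_iY_i$. Averaging \eqref{eq:dev2} over $i$ and using \eqref{eq:W} gives
\[
\langle(Y_j-P)(\bar Y-P)\rangle\le\lambda .
\]
For all reals $y$ and $v$ we have $(P-y)^2\le(v-y)^2+2(y-P)(v-P)$. Hence, for any function $g$,
\begin{equation}\label{eq:oracle}
\langle(P-Y_j)^2\rangle\le\frac1n\sum_j(\bar Y+g(X_j)-Y_j)^2+2\lambda+\frac2n\sum_jr_jg(X_j).
\end{equation}
Let each $h_i$ be a mixture of the zero function and indicators of ellipsoids centered at $X_i$. Averaging \eqref{eq:dev1} gives
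\begin{equation}\label{eq:corr}
\frac1{n^2}\sum_{i,j}s_ih_i(X_j)r_j\le\lambda .
\end{equation}

(a) Given the sample, draw sets $E_i$ independently from the conditional law of $E$ given $(X,Y)=(X_i,Y_i)$. Put $g=\frac Bn\sum_is_i\one_{E_i}$. By \eqref{eq:corr}, the last term of \eqref{eq:oracle} is at most $2B\lambda$. The function $\bar Y+g$ is an average of $n$ independent functions that have mean $f$ and are bounded by $1+B$. Conditioning on $(X_j,Y_j)$ gives
\[
\EE(\bar Y+g(X_j)-Y_j)^2\le\EE(f(X)-Y)^2+C(1+B)^2/n .
\]
Since $\EE(f(X)-Y)^2-\EE(\eta(X)-Y)^2=\|f-\eta\|_\mu^2$, the claim follows from \eqref{eq:oracle} and Proposition~\ref{prop:gen}.

(b) Let $K(x,x')=e^{-\|x-x'\|^2}$. The function $K(X_i,\cdot)$ is a mixture of indicators of balls centered at $X_i$. So we may take $h_i=|r_i|K(X_i,\cdot)$ in \eqref{eq:corr}. By \eqref{eq:sign},
\[
\frac1{n^2}\sum_{i,j}r_ir_jK(X_i,X_j)\le\lambda .
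\]
Fix a finite linear combination $g$ of functions $K(x,\cdot)$, with reproducing kernel norm $\|g\|_K$. As $K$ is positive definite, Cauchy--Schwarz gives $\frac1n\sum_jr_jg(X_j)\le\|g\|_K\sqrt\lambda\to0$. By \eqref{eq:oracle} and Proposition~\ref{prop:gen},
\[
\limsup\AvRisk\le2\|\EE Y+g-\eta\|_\mu^2 .
\]

It remains to see that such $g$ are dense in $L^2(\mu)$. Suppose $h$ is orthogonal to all of them, and put $d\nu(x')=e^{-\|x'\|^2}h(x')\,d\mu(x')$. For each $x$, the entire function $\zeta\mapsto\int e^{\zeta\,x\cdot x'}d\nu(x')$ vanishes on the real line, and hence everywhere. So the Fourier transform of $\nu$ vanishes. On a separable Hilbert space this forces $\nu=0$, and thus $h=0$.

The statement about $\Risk$ follows from Proposition~\ref{prop:forward} with $y=\eta(x)$.
\end{proof}

\subsection{The Worst-Case Rate and the Critical Horizon}
In this subsection the market is regular, the agents are spherical, the feature space is $\ell^2$, and $n$ exceeds an absolute constant. We give two constructions. In the first, a rare but predictable set of inputs is left unpriced, because reaching it requires losing trades elsewhere.

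\begin{proposition}\label{prop:under}
For all $\beta$ and $T$ there are a distribution whose $\eta$ is a vote of weight $8$, and a training rule that returns Nash equilibria, such that $\Risk\ge c\gamma$. Here
\[
\gamma=\min\{1,1/(\beta T)\}+\beta\,\one\{\beta\ge C_0/\sqrt n\},
\]
and $C_0$ is an absolute constant.
\end{proposition}
\begin{proof}
Let $z_1=-\lceil1/\beta\rceil$ and $\eta_0=p(z_1)\in[\sigma(-2),\sigma(-1)]$. Let $q\le1/8$ be a small constant multiple of $\gamma$. With probability $1-q$, take $X=0$, where $\eta(0)=\eta_0$. With probability $q$, take $X$ uniform on $2n$ orthonormal vectors, where $\eta=1$.

To write $\eta$ as a vote of weight $8$, choose $E$ as follows. If $(X,Y)=(0,1)$, it is the whole space with probability $(1-\eta_0)/(8\eta_0)\le1$. If $(X,Y)=(0,0)$, it is $\{0\}$ with probability $1/(8(1-q))$. In all other cases it is empty.

With probability at least $1/2$, at most $4qn$ sample points are unit vectors and the mean label $\bar y$ at the origin is within $2/\sqrt n$ of $\eta_0$. On other samples, return any Nash equilibrium. On these samples, put $z_0=\min\{z\in\mathbb Z:\kappa(z)>\bar y\}\le0$ and use the following profile on the support of $X$.
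\begin{itemize}
\item An agent at a unit vector always buys at that vector, and buys nowhere else.
\item An agent at the origin with label $0$ buys only at the origin. It does so when $z>z_0$, which is exactly when its average gain $\kappa(z-1)-\bar y$ is positive.
\item An agent at the origin with label $1$ abstains.
\end{itemize}
At least half of the unit vectors are not in the sample. There the price stays at $1/2$, so $\Risk\ge q/16$. We must check that the profile is a Nash equilibrium.

First, an active agent cannot do better at its own point. All buyers there buy the same asset. Successive units have decreasing average gains $m_1>m_2>\cdots$, and the others buy exactly when the gain is positive. Suppose the agent's $l$th arrival follows $o_l$ arrivals of the other buyers. Under any strategy its $l$th purchase gains at most $(m_{o_l+l})_+$. Under the stated strategy its $l$th arrival gains exactly this amount.

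An agent with label $0$ can only lose at the unit vectors. It remains to show that an agent with label $1$ cannot gain from the origin and the other unit vectors together. Those vectors are equidistant from the agent, and the origin is closer. So a deviation buys at those vectors exactly when $z<k$, for a common threshold $k$, and it also buys at the origin when $z<k$.

At a unit vector the level starts at $0$ and never falls. So the agent buys there only during its first $k_+$ arrivals, and gains at most $1$ each time. At the origin no one else raises the level, so the agent buys at each of these arrivals. The level at the origin at time $t$ is at least $\max\{-t,z_0\}$. Hence any purchase there at time $t$ loses on average at least
\[
\ell(t)=\kappa(\max\{-t,z_0\})-\bar y>0 .
\]
Let $\omega_t$ be the probability that arrival $t+1$ is one of the agent's first $k_+$ arrivals. Both $\omega_t$ and $\ell(t)$ are nonincreasing. By Chebyshev's sum inequality, the net gain is at most
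\[
\sum_{t<T}\omega_t\bigl(4q-\tfrac12\ell(t)\bigr)\le\Bigl(\sum_{t<T}\omega_t\Bigr)\bigl(4q-\tfrac12\bar\ell\,\bigr),\qquad\bar\ell=\frac1T\sum_{t<T}\ell(t).
\]

For $t\le1/(2\beta)$ we have $\ell(t)\ge\sigma(-\frac12)-\sigma(-1)-2/\sqrt n\ge c$. Also $\kappa(z_1)-\eta_0$ and $\eta_0-\kappa(z_1-1)$ are at least $c\beta$. So if $\beta\ge C_0/\sqrt n$ with $C_0$ large, then $z_0=z_1$ and $\ell(t)\ge c\beta$ for all $t$. Thus $\bar\ell\ge c\gamma$, and the net gain is nonpositive when $q/\gamma$ is small enough.
\end{proof}

In the second construction the labels are pure noise. Accurate prices would leave the agents a profit from fitting this noise. At equilibrium they must already earn that much, and by \eqref{eq:total} they can do so only if the closing prices follow the noise.

\begin{proposition}\label{prop:over}
There is an absolute constant $\beta_0>0$ with the following property. For all $\beta\le\beta_0$ and all $T$ there is a distribution with $\eta\equiv\frac12$ on which every training rule that returns exact equilibria satisfies
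\[
\Risk\ge c\min\Bigl\{1,\frac{\beta^2T^2}n,\frac{T^2}{n^2}\Bigr\}\qquad\text{and}\qquad
\Risk\ge c\min\Bigl\{1,\frac{\beta^2T^2}n,\frac T{n\log^2n}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Let $N$ be the power of $4$ in $(n/4,n]$. Let $X$ be uniform on $N$ points, to be placed below. We may assume that $\Risk$ is below a small constant. Proposition~\ref{prop:reverse} and Jensen's inequality give
\begin{equation}\label{eq:early}
\sum_x\EE\bigl|p(Z_t(x))-\tfrac12\bigr|\le4N\Risk^{1/4}\qquad(t\le T).
\end{equation}
Let $\nu_x$ be the number of sample points at $x$, and let $S_x$ be the sum of their signs $s_j$. Use one arrival sequence for all inputs and put $g_x=p(Z_T(x))-\frac12$. Then $\EE\|g\|_2^2=N\Risk$ and $\EE\|S\|_2^2=n$.

We first bound $W$ from above. Exact equilibrium, \eqref{eq:total} and $\log(1+v)\le v$ give
\begin{equation}\label{eq:up1}
\beta\,\EE W\le\frac2n\EE[S\cdot g]\le2\sqrt\Risk .
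\end{equation}
If $T\le n$ we can say more. Given the inputs $X_j$ and the arrivals, $g$ takes at most $(2e^L)^T$ values as the labels and strategies vary. For each nonzero value, $S\cdot g/\|g\|_2$ is sub-Gaussian with variance proxy at most $\max_x\nu_x$. Since $\EE\max_x\nu_x\le C\log n$, the largest square of these ratios has expectation at most $CT\log^2n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:up2}
\beta\,\EE W\le C\log n\,\sqrt{T\Risk/n}\qquad(T\le n).
\end{equation}
We will prove the lower bound
\begin{equation}\label{eq:low}
\beta\,\EE W\ge c\min\{1,\ \beta T/\sqrt n,\ T/n\}.
\end{equation}
Together with \eqref{eq:up1} it gives the first claim. For the second claim, use \eqref{eq:up2} if the minimum in \eqref{eq:low} is $T/n$, and use \eqref{eq:up1} otherwise. Let $c_0\le1$ be a small constant, fixed in Case I, and put $\beta_0=c_0/2$.

\medskip\noindent\textbf{Case I: $\iota\le c_0$.}
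Let $m$ be the largest power of $4$ not exceeding $\min\{N,(c_0/\iota)^2\}$. Take the $4\times4$ matrix with $1$ on the diagonal and $-1$ elsewhere, and form its tensor power of order $m$. Split the $N$ points into blocks of size $m$. Let $H$ be the block diagonal matrix with this tensor power on each block. Then $H$ is symmetric, has unit diagonal, and satisfies $H^2=mI$.

Realize the points as unit vectors with the following inner products between distinct points: $2/(4N)$ if $H_{xx'}=1$, $1/(4N)$ if $H_{xx'}=-1$, and $0$ across blocks. This is possible because the Gram matrix is diagonally dominant. Among these points, both $\{x':H_{xx'}=1\}$ and the block of $x$ are cut out by balls centered at $x$.

Put $\rho_x=\sum_{j:X_j=x}r_j$. Then $\rho_x=\frac12S_x-\nu_xe_x$, where $e_x$ is the mean of $p(Z_t(x))-\frac12$ over time, arrivals and the profile. Call $x$ \emph{mixed} if the sample has both labels at $x$. For mixed $x$, inequality \eqref{eq:dev1} is available with both signs, for both balls. Moreover $(H\rho)_x$ is twice the residual sum over the first ball, minus the residual sum over the second. Each sample point lies in the block of $m$ points $x$, so
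\begin{equation}\label{eq:had}
\sum_{x\text{ mixed}}|(H\rho)_x|\le3n^2W/T+3\iota mn .
\end{equation}

With probability at least $c$, a given $x$ is mixed and has $\nu_x=3$. Given this event, $(HS)_x$ is $\pm1$ plus a sum of $n'$ independent signs, where $n'$ is binomial with parameters $n-3$ and $(m-1)/(N-1)$. By Khintchine's inequality its mean absolute value is at least $c\,\EE\sqrt{1+n'}\ge c\sqrt m$. Hence
\[
\EE\sum_{x\text{ mixed}}|(HS)_x|\ge cn\sqrt m .
\]
Write $\nu e$ for the vector $(\nu_xe_x)$. We have $\EE\nu_x^4\le C$ and $e_x^4\le|e_x|$. So Cauchy--Schwarz and \eqref{eq:early} give $\EE\|\nu e\|_2^2\le CN\Risk^{1/8}$, and
\[
\EE\|H(\nu e)\|_1\le\sqrt{Nm}\;\EE\|\nu e\|_2\le Cn\sqrt m\,\Risk^{1/16}.
\]
Finally, $\iota mn\le c_0n\sqrt m$. If $c_0$ and $\Risk$ are small enough, \eqref{eq:had} therefore yields $\EE W\ge cT\sqrt m/n$. Since $\sqrt m\ge c\min\{\sqrt n,1/\iota\}$ and $\beta T/(n\iota)=T/(n+T)$, this proves \eqref{eq:low}.

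\medskip\noindent\textbf{Case II: $\iota>c_0$.}
Take any $N$ distinct points. Here $\beta T/n>c_0/2$, so $T'=\lfloor c_0n/(2\beta)\rfloor\le T$. Suppose Agent $i$ is alone at its point. Let it always buy there and buy nowhere else. All its purchases are profitable, so we may count only those before time $T'$. The coupling in the proof of Proposition~\ref{prop:dev} gives, for a fixed sample,
\[
V_i\ge\frac1{n^2}\sum_{t<T'}\Bigl(\frac12-\frac\beta4-\frac{\beta T'}{4n}-\EE\bigl|p(Z_t(X_i))-\tfrac12\bigr|\Bigr).
\]
The first three terms sum to at least $1/4$. The expected number of such agents is at least $cn$. Summing and using \eqref{eq:early} gives
\[
\EE W\ge\frac{T'}{n^2}\bigl(cn-4N\Risk^{1/4}\bigr)\ge c/\beta,
\]
which proves \eqref{eq:low}.
\end{proof}

Let $\mathcal E(n,\beta,T)$ be the supremum of $\Risk$ over all distributions whose $\eta$ is a vote of weight $8$, and all training rules that return Nash equilibria. Recall that $T^*=\max\{n,\sqrt n/\beta\}$.

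\begin{theorem}\label{thm:sharp}
For regular markets of spherical agents in $\ell^2$, the following hold.
\begin{enumerate}
\item[(a)] For all large $n$,
\[
c\,(n\log^2n)^{-1/3}\le\inf_{\beta,T}\mathcal E(n,\beta,T)\le C\Bigl(\frac{\log n}n\Bigr)^{1/3}.
\]
\item[(b)] Let $\beta$ and $T$ depend on $n$. If $\beta\to0$, $\beta T\to\infty$ and $T\log(nT)=o(T^*)$, then $\mathcal E\to0$. Conversely, $\mathcal E\to0$ implies $\beta\to0$, $\beta T\to\infty$ and $T=o(T^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For the upper bound, apply Theorem~\ref{thm:upper}(a) with $f=\eta$, $T=\lceil(n/\log n)^{2/3}\rceil$ and $\beta=T^{-1/2}$.

For the lower bound, put $\epsilon=\max\{\mathcal E,n^{-1/2}\}$, which we may assume is small. Proposition~\ref{prop:under} gives $\beta T\ge c/\epsilon$ and $\beta\le C\epsilon$. Hence $\beta\le\beta_0$, and both $T$ and $\beta^2T^2$ are at least $c/\epsilon^2$. A constant $\eta$ is a vote with $E$ empty, so Proposition~\ref{prop:over} gives $\epsilon\ge c/(\epsilon^2n\log^2n)$. Thus $\epsilon\ge c(n\log^2n)^{-1/3}$. For large $n$ this exceeds $n^{-1/2}$, so $\epsilon=\mathcal E$.

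(b) The condition $T\log(nT)=o(T^*)$ implies $\Delta\to0$, so sufficiency follows from Theorem~\ref{thm:upper}(a). If $\mathcal E\to0$, Proposition~\ref{prop:under} gives $\beta\to0$ and $\beta T\to\infty$. The first bound of Proposition~\ref{prop:over} then reads $\mathcal E\ge c\min\{1,(T/T^*)^2\}$.
\end{proof}

The exponent $1/3$ is a cost of the market, not of the estimation problem. To see this, use only the first $k$ agents, and fit sets $E_i$ by least squares in the function $\frac1k\sum_{i\le k}(Y_i+8s_i\one_{E_i})$, clipped to $[0,1]$. The sampling argument of Theorem~\ref{thm:upper}(a) and inequality \eqref{eq:fast} bound its mean squared error by $C(1/k+k\log n/n)$. For the best $k$ this is $C\sqrt{\log n/n}$.

\subsection{Separable Classes}
When the classes are separated, the upper limit on the horizon disappears. Competition forces the training markets to take the right side after a few arrivals. Those few arrivals cannot overfit, and by Proposition~\ref{prop:lead} they decide the close.

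\begin{theorem}\label{thm:sep}
Suppose there are disjoint open sets $O_0$ and $O_1$ with $X\in O_Y$ almost surely. Let the market be regular, fix $\beta$, and let $T\to\infty$ with $n$ at any speed. Then every training rule that returns approximate equilibria satisfies
\[
\PP\bigl((2Y-1)Z_T(X)\le0\bigr)\to0 .
\]
\end{theorem}
\begin{proof}
For $x\in O_y$, let $E_x\subset O_y$ be the closed ball about $x$ of radius $\frac12\min\{1,\operatorname{dist}(x,O_y^c)\}$. Put $\chi(x)=\PP(x\in E_X)$. This is positive at every point of $O_0\cup O_1$ in the support of $\mu$, so $\chi(X)>0$ almost surely. Fix $t\ge3$. For a given sample and profile, let $\Lambda(x,y)$ be the expected number of times $u<t$ with $(2y-1)Z_u(x)\le0$.

Let Agent $i$ deviate by always buying in $E_{X_i}$ and nowhere else. All its purchases are profitable. A purchase at a level with $s_iz\le0$ gains at least $1-\kappa(0)\ge1/4$. Count only its first arrival, and only if it is among the first $t$. For a fixed sample this gives
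\[
V_i\ge\frac1{4n^2}\sum_{j:X_j\in E_{X_i}}\bigl(\EE\Lambda(X_j,Y_j)-t^2/n\bigr),
\]
where the expectation is over the profile. The fraction of indices $i$ with $X_j\in E_{X_i}$ differs from $\chi(X_j)$ by $O(n^{-1/2})$ in mean. Summing over $i$ and using \eqref{eq:W}, we obtain
\[
\EE\,\frac1n\sum_j\chi(X_j)\Lambda(X_j,Y_j)\le8/\beta+o(1).
\]

Fix the first $t$ arrivals and the data of those agents. As the profile varies, the functions
\[
(x,y)\mapsto\chi(x)\,\#\{u<t:(2y-1)Z_u(x)\le0\}
\]
are bounded by $t$ and have at most $(2nt)^{(d+2)t}$ restrictions to any $n$ labeled points. The Vapnik--Chervonenkis uniform law of large numbers therefore gives $\limsup_n\EE[\chi(X)\Lambda(X,Y)]\le8/\beta$.

Apply Proposition~\ref{prop:lead} where $\Lambda\le t^{1/3}$, and Markov's inequality elsewhere. For every $\gamma>0$,
\[
\limsup_n\PP\bigl((2Y-1)Z_T(X)\le0\bigr)\le\PP(\chi(X)<\gamma)+\frac8{\beta\gamma t^{1/3}}+\frac{2t^{2/3}}{t-2}.
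\]
Let $t\to\infty$ and then $\gamma\to0$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}
With suitable liquidity and horizon, agents that each pursue their own training profit produce prices that converge to conditional probabilities, whichever equilibrium they reach. This has a statistical cost. For regular spherical markets and votes of weight $8$, worst-case error $\epsilon$ takes $\epsilon^{-3}$ samples, while $\epsilon^{-2}$ samples suffice for a central fit, both up to logarithms. Long trading can force overfitting when labels are noisy. It does not prevent consistent classification when the classes lie in disjoint open sets.

Three questions remain. First, our lower bounds use distributions that depend on $n$, $\beta$ and $T$, in dimension up to $2n$. In a fixed dimension the rate and the critical horizon may be better. Second, Proposition~\ref{prop:evo} treats exponential selection, and we have not shown that the truncation and crossover scheme of \cite{NMGRG} reaches an approximate equilibrium. By \eqref{eq:W}, it would be enough to show that it keeps $W$ of order $1/\beta$. Third, with finite banks or strong positive price feedback we control the time-averaged price, but not the closing price.

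\end{document}
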